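# Distribution-free asymptotic bounds for the Hájek process under unequal probability sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inclusion probabilities are related to the study variable, the Hájek estimator of a distribution function generally loses its Brownian bridge limit. We ask how far this relation can move the law of its Kolmogorov distance from the population distribution function. The results are asymptotic and uniform over populations. They hold for Poisson and high entropy designs under Lindeberg-type conditions.

If no inclusion probability exceeds $(\sqrt5-1)/2$, then for every population without ties the distance is stochastically at least as large as under simple random sampling. In the other direction, the normalized distance is stochastically no larger than the supremum of the absolute value of Brownian motion, and this bound can be attained. The distance also obeys a Dvoretzky–Kiefer–Wolfowitz bound with constant 2 and an exponent computed from the inclusion probabilities alone. The exponent is optimal for Poisson designs. For fixed size designs it is optimal up to an explicit factor, which tends to 1 as the inclusion probabilities become small. The main tool is a comparison inequality for a Brownian bridge with drift.

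## 1 Introduction

Functional limit theorems for the Hájek estimator of a finite population distribution function (d.f.) are available for many designs; see Conti (2014), Bertail et al. (2017), Boistard et al. (2017) and Dey and Chaudhuri (2024). If the design has high entropy and the inclusion probabilities are unrelated to the study variable, the limit is a multiple of a Brownian bridge. Kolmogorov's table then gives confidence bands for all such variables.

Conti, Marella, Mecatti and Andreis (2017), henceforth CMMA, allow arbitrary dependence between the study variable and the size measure. Their limit is a Gaussian process whose kernel involves the unknown joint law of the two. They recover it, for one variable at a time, by resampling from a pseudo-population. This raises a question about the whole family of limits. *For given inclusion probabilities, how much can the dependence help, and how much can it hurt?*

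On the first half of the question, Dey and Chaudhuri (2024) show that some quantile-based estimators can be worse under unequal probability designs than under simple random sampling. Minimax results, such as those of Cohen and Kuo (1985), favour simple random sampling at the worst population. Neither gives an ordering that holds at every population.

On the second half, the model is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant of Massart (1990). The closest result for data-dependent weights appears to be Proposition 3.5 of Pournaderi (2026), for independent observations with bounded importance weights. It is a finite sample bound, which ours are not. However, it contains an unspecified constant, and its variance parameter depends on the joint law of weights and data.

The present paper gives an answer to each half.

1. If no inclusion probability exceeds $(\sqrt5-1)/2\approx0.618$, no form of dependence makes the Hájek estimator asymptotically better in Kolmogorov distance than under simple random sampling. This holds for all populations without ties, even when the study variable is the size measure itself.
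2. The possible harm is bounded, at every confidence level, by explicit laws that depend only on the inclusion probabilities. The resulting asymptotic bands can be fixed before any study variable is observed.

The first answer follows from Anderson's inequality and a covariance comparison. The second needs an inequality for the Brownian bridge between two barriers, which to our knowledge is new.

Section 2 gives the assumptions. Section 3 contains the lower bound, Section 4 the Brownian bridge inequality, and Section 5 the upper bounds. Section 6 concludes. Lemmas and proofs are in the Appendix.

## 2 Assumptions and preliminaries

A population of $N$ units has fixed values $\mathbf y_N=(y_1,\dots,y_N)$. Unit $i$ has sample membership indicator $D_i$ and inclusion probability $\pi_i\in(0,1]$. The dependence on $N$ is usually left out of the notation. Put

$$
n=\sum_i\pi_i,\quad f=\frac nN,\quad v_i=\frac1{\pi_i}-1,\quad V=\sum_i v_i,\quad d=\sum_i\pi_i(1-\pi_i).
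$$

Let $P_R$ be the rejective (conditional Poisson) design with these inclusion probabilities. As $N\to\infty$, the actual design $P$ is assumed to satisfy the following.

- **H1.** Either $P$ is the Poisson design, or it has fixed size $n$ and its Hellinger distance from $P_R$ tends to 0.
- **H2.** $d\to\infty$.
- **H3.** For every $\epsilon>0$, $\;V^{-1}\sum_i v_i\,I(1/\pi_i>\epsilon\sqrt V)\to0$.

No superpopulation is assumed, and $f$ may tend to 0. In the setting of CMMA, $\pi_i$ is proportional to an i.i.d. size measure $X_i$. There H1–H3 hold almost surely, by the strong law of large numbers, provided that $\mathbb E[1/X_1]<\infty$. This moment is also needed for their kernel to be finite.

The population d.f., its Hájek estimator and their distance are

$$
F_N(y)=\frac1N\sum_i I(y_i\le y),\qquad
\widehat F_H(y)=\frac{\sum_i D_i\pi_i^{-1}I(y_i\le y)}{\sum_i D_i\pi_i^{-1}},\qquad
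\Delta_N=\sup_y|\widehat F_H(y)-F_N(y)|.
$$

The empty sample has vanishing probability and is ignored. We study

$$
T_N=\frac{N}{\sqrt V}\,\Delta_N .
$$

Here $N^2/V$ is an effective sample size. It equals $n/(1-f)$ for equal probabilities, and for small $\pi_i$ it is approximately the population version of the formula of Kish (1965).

The effect of fixing the sample size is measured by a number $\kappa$. For the Poisson design put $\kappa=1$. Otherwise put

$$
\kappa=\frac{n^2}{d\,\sum_i \pi_i/(1-\pi_i)},
$$

with $\kappa=0$ if some $\pi_i=1$. Apply the Cauchy–Schwarz and Kantorovich inequalities to the numbers $1-\pi_i$ with weights $\pi_i/n$. Writing $\pi_{\max}=\max_i\pi_i$, this gives

$$
\frac{4(1-\pi_{\max})}{(2-\pi_{\max})^2}\le\kappa\le1. \tag{1}
$$

Thus $\kappa\ge8/9$ if $\pi_{\max}\le1/2$, and $\kappa>0.987$ if $\pi_{\max}\le1/5$.

Throughout, $B$ is a Brownian bridge on $[0,1]$ and $Z$ is an independent standard normal variable. Then $W(u)=B(u)+uZ$ is a Brownian motion. We write $\|\cdot\|$ for the supremum norm, $K(\lambda)=\Pr(\|B\|\le\lambda)$ for Kolmogorov's d.f., and $\overline\Phi=1-\Phi$ for the normal tail.

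## 3 A lower bound: comparison with simple random sampling

Let $V_0=N(1-f)/f$, the value of $V$ for equal probabilities.

**Proposition 1.** *Assume H1–H3 and fix $\lambda>0$. The following hold uniformly over populations with distinct values.*

*(i) $\Pr(T_N\le\lambda)\le K(\lambda/\sqrt\kappa)+o(1)$.*

*(ii) Suppose that the design is Poisson, or that $\pi_{\max}\le(\sqrt5-1)/2$. Then $\kappa V\ge V_0$, with equality only for equal probabilities, and*

$$
\Pr\left(\sqrt{\frac n{1-f}}\;\Delta_N\le\lambda\right)\le K(\lambda)+o(1). \tag{2}
$$

*Under simple random sampling the left side of (2) tends to $K(\lambda)$.*

Unequal probabilities can reduce the variance of $\widehat F_H(y)$ at a given $y$. Under the conditions of part (ii), such gains never reduce the maximal error, at any probability level. The statement concerns the Hájek estimator and the designs in H1. It does not cover stratification or calibration.

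For fixed size designs, some restriction on the inclusion probabilities is needed in (ii). We do not claim that $(\sqrt5-1)/2$ is the largest possible constant.

**Example 1.** Let $m\to\infty$ and $m/N\to0$. In increasing order of $y$, take $N-10m$ units with $\pi_i=1$, then $m$ units with $\pi_i=1/2$, then $9m$ units with $\pi_i=9/10$. The rejective design satisfies H1–H3, but (2) fails for all sufficiently large $\lambda$. This is verified in the Appendix.

## 4 An inequality for the Brownian bridge with drift

Label the units in increasing order of $y$, and put $u_k=\sum_{i\le k}v_i/V$. Under Poisson sampling, $T_N$ behaves like

$$
G_N=\max_{k\le N}\big|B(u_k)+(u_k-k/N)Z\big|. \tag{3}
$$

Under a fixed size design, it is asymptotically between $\sqrt\kappa\,G_N$ and $G_N$ in the stochastic order (Lemmas 1 and 2). The dependence between $y_i$ and $\pi_i$ therefore acts through a drift added to the bridge. Changing the population permutes the increments of the drift, so we need a bound that is unaffected by this permutation.

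**Proposition 2.** *Let $0\le u_1\le\dots\le u_N\le1$, and let $a_1,\dots,a_N$ be real numbers. Put $q=\sum_i a_i^+$, $p=\sum_i a_i^-$ and*

$$
g_k=(p-q)u_k+\sum_{i\le k}a_i .
$$

*Then, for every $\lambda>0$,*

$$
\Pr\Big(\max_k|B(u_k)+g_k|\le\lambda\Big)\;\ge\;\Pr\Big(\sup_{0\le u\le1}|B(u)+q(1-u)+pu|\le\lambda\Big). \tag{4}
$$

In words, the chance of staying in the strip can only decrease if all upward jumps are moved to time 0 and all downward jumps to time 1. For a single upper barrier this is obvious, because the drift is raised everywhere. With two barriers, raising the drift also moves the path away from the lower barrier, so there is no pathwise comparison.

## 5 Upper bounds and confidence bands

### 5.1 Bounds in the stochastic order

For $q,p\ge0$ let

$$
R(q,p)=\sup_{0\le u\le1}\big|B(u)+\{q(1-u)+pu\}Z\big|.
$$

Its d.f. is the one-dimensional integral (12) in the Appendix. For $\alpha\in[-1,1]$ define

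$$
q(\alpha)=\sum_i\Big\{(1-\alpha)\frac{v_i}V-\frac1N\Big\}^+,\qquad p(\alpha)=q(\alpha)+\alpha .
$$

Both numbers are nonnegative and depend only on the inclusion probabilities.

**Proposition 3.** *Assume H1–H3. For every sequence $\alpha=\alpha_N\in[-1,1]$ and every $\lambda>0$,*

$$
\sup_{\mathbf y_N\in\mathbb R^N}\Pr(T_N>\lambda)\le\Pr\big(R(q(\alpha),p(\alpha))>\lambda\big)+o(1).
$$

The choices of $\alpha$ with $q(\alpha)=0$ give bounds that can be attained at all levels.

**Corollary 1.** *Assume H1–H3, and let $c=V/(N\max_i v_i)$. For every $\lambda>0$,*

$$
\sup_{\mathbf y_N}\Pr(T_N>\lambda)\le\Pr\Big(\sup_u|W(u)-c\,u\,W(1)|>\lambda\Big)+o(1), \tag{5}
$$

$$
\sup_{\mathbf y_N}\Pr(T_N>\lambda)\le\Pr(\|W\|>\lambda)+o(1). \tag{6}
$$

*For every $c_0\in[0,1)$ there are rejective designs satisfying H1–H3, with $c\to c_0$, for which (5) is an equality in the limit for all $\lambda$. The case $c_0=0$ attains (6).*

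Consider the band $\widehat F_H\pm1.358\sqrt V/N$, which has asymptotic level 95% for a continuous study variable independent of the size measure. Over all designs in H1–H3 and all populations, its smallest limiting coverage is exactly $\Pr(\|W\|\le1.358)\approx0.651$. Replacing 1.358 by the 95% point of $\|W\|$, about 2.241, restores the level in all cases. No smaller universal multiplier does so.

Inequality (6) also compares $\widehat F_H$ with the Horvitz–Thompson estimator $\widehat F_{HT}(y)=N^{-1}\sum_iD_i\pi_i^{-1}I(y_i\le y)$.

**Corollary 2.** *Assume Poisson sampling and H2–H3. For every $\lambda>0$, uniformly over populations with distinct values,*

$$
\Pr(T_N>\lambda)\le\Pr\Big(\frac N{\sqrt V}\,\|\widehat F_{HT}-F_N\|>\lambda\Big)+o(1).
$$

No such ordering holds pointwise. At rank $k$, with $u=u_k$ and $t=k/N$, the normalized asymptotic variances of the two estimators are $u-2tu+t^2$ and $u$. Either can be the larger.

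### 5.2 A DKW bound

Let $\Lambda(k/N)$ be the share of $V$ due to the $k$ largest $v_i$, and interpolate linearly. Define

$$
\sigma^2=\max_{0\le t\le1}\big\{(1-t)^2\Lambda(t)+t^2(1-\Lambda(t))\big\}. \tag{7}
$$

Then $1/4\le\sigma^2\le1$, and $\sigma^2=1/4$ only for equal probabilities.

**Proposition 4.** *Assume H1–H3. For every $\lambda>0$,*

$$
2\,\overline\Phi\Big(\frac{\lambda}{\sigma\sqrt\kappa}\Big)-o(1)\;\le\;\sup_{\mathbf y_N}\Pr(T_N>\lambda)\;\le\;2\exp\Big(-\frac{\lambda^2}{2\sigma^2}\Big)+o(1). \tag{8}
$$

*The lower bound holds at any population with distinct values along whose increasing order the $\pi_i$ are nondecreasing.*

Suppose that $\sigma$ and $\kappa$ converge. By the lower bound, a limiting estimate $C\exp\{-\lambda^2/(2s^2)\}$ valid for all $\lambda$ and all populations requires $s^2\ge\lim\kappa\sigma^2$. Hence the exponent in (8) is optimal for Poisson designs. By (1), it is also optimal for fixed size designs with $\pi_{\max}\to0$. In these cases the size measure itself, with ties broken, is a worst study variable as far as the exponent is concerned. The constant 2 cannot be lowered for equal probabilities, since $1-K(\lambda)\sim2e^{-2\lambda^2}$.

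### 5.3 The resulting band

By Proposition 4, under H1–H3 the band

$$
\widehat F_H(y)\pm\sigma\sqrt{2\log(2/\gamma)}\;\frac{\sqrt V}N,\qquad y\in\mathbb R,
$$

has asymptotic level at least $1-\gamma$, uniformly over study variables.

As an illustration, let the $v_i$ have a lognormal profile with log-standard deviation $s$, so that $\Lambda(t)=\Phi(\Phi^{-1}(t)+s)$. Formula (7) gives the following values.

| $s$ | 0 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\sigma$ | 0.500 | 0.510 | 0.536 | 0.616 |
| multiplier of $\sqrt V/N$ at 95% | 1.36 | 1.38 | 1.46 | 1.67 |

By Proposition 1, the exact multiplier for a variable without ties is asymptotically at least $1.358\sqrt\kappa$. For $s\le0.5$ and $\kappa$ close to 1, a consistent resampling method can therefore shorten this band by at most about 7%.

## 6 Conclusions

The limit law of the Hájek process depends on an unknown relation between the study variable and the design. Under H1–H3, the law of its supremum is nevertheless confined by the inclusion probabilities. For populations without ties and inclusion probabilities at most $(\sqrt5-1)/2$, simple random sampling is asymptotically never beaten. For all populations, Propositions 3 and 4 give asymptotically valid bands without resampling.

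We have not found the exact worst population for arbitrary inclusion probabilities at a fixed level. We conjecture that (3) is stochastically largest when the $v_i$ are arranged monotonically, up to a discretization error. Proposition 4 proves this only for the tail exponent, and Corollary 1 only for the designs used in its proof.

## Appendix

We write $\le_{st}$ for the stochastic order, and use the following known facts.

**F1** (Anderson, 1955). If two centred Gaussian vectors have covariance matrices $\Sigma_1\le\Sigma_2$, every symmetric convex set has at least as much probability under the first.

**F2** (Prékopa, 1973). If $X$ is a Gaussian vector and $C$ is convex, then $g\mapsto\Pr(X+g\in C)$ is log-concave. By passing to the limit, this extends to a continuous Gaussian process and a strip.

**F3** (Joag-Dev and Proschan, 1983). Independent Bernoulli variables conditioned on their sum are negatively associated. So are Gaussian vectors with nonpositive correlations.

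**F4** (Shao, 2000, Theorem 2). For centred, negatively associated $X_i$,
$$E\max_k\Big|\sum_{i\le k}X_i\Big|^4\le C\Big\{\Big(\sum_i EX_i^2\Big)^2+\sum_i EX_i^4\Big\},$$
where $C$ is an absolute constant.

Label the units so that $y_1\le\dots\le y_N$. For $b,x\in\mathbb R^N$ put

$$
Q_0(b)=\frac1V\sum_iv_ib_i^2,\qquad M(x)=\max_k\Big|\sum_{i\le k}x_i-\frac kN\sum_ix_i\Big| .
$$

For the Poisson design let $Q=Q_0$. For a fixed size design let

$$
Q(b)=Q_0(b)-\frac{\{\sum_i(1-\pi_i)b_i\}^2}{Vd}=\min_{a\in\mathbb R}\frac1V\sum_iv_i(b_i-a\pi_i)^2 .
$$

This is Hájek's variance approximation, from which the kernel of CMMA arises. Let $\eta$ be the centred Gaussian vector with $\operatorname{Var}(\sum_i b_i\eta_i)=Q(b)$.

The first lemma is a triangular array form of the known limit theorems. Its central step is due to Hájek (1964). We include a proof because we need it for arbitrary populations.

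**Lemma 1.** *Assume H1–H3. Then $\max_iv_i/V\to0$. For every sequence of populations with distinct values and every bounded Lipschitz function $\psi$,*
$$E\psi(T_N)-E\psi(M(\eta))\to0.$$

**Proof.** Hellinger convergence implies convergence in total variation, so we may take $P$ to be Poisson or rejective. Put $\xi_i=(D_i/\pi_i-1)/\sqrt V$. Direct substitution gives

$$
T_N=\frac{M(\xi)}{1+(\sqrt V/N)\sum_i\xi_i}. \tag{9}
$$

*Step 1: truncation.* By H3 there are $\epsilon_N\to0$ such that the set $J=\{i:1/\pi_i>\epsilon_N\sqrt V\}$ satisfies $\sum_Jv_i=o(\epsilon_NV)$. Outside $J$ we have $v_i\le\epsilon_N\sqrt V$. Since $V\ge d\to\infty$, it follows that $\max_i v_i/V\to0$. Also $V(1-o(1))\le N\epsilon_N\sqrt V$, so $\sqrt V/N\to0$.

For $i\in J$,
$$E|\xi_i|=2v_i\pi_i/\sqrt V\le2v_i/(\epsilon_NV).$$
Hence $\sum_J|\xi_i|\to0$ in probability, and we may set $\xi_i=0$ on $J$. Then $|\xi_i|\le\epsilon_N$ for all $i$. Because $\sqrt Q$ is a seminorm dominated by $\sqrt{Q_0}$, setting bounded coefficients to zero on $J$ changes $Q$ by $o(1)$.

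*Step 2: linear forms.* Let the $b_i$ be uniformly bounded and vanish on $J$, with $Q(b)\to s^2$. We claim that $\sum_i b_i\xi_i$ converges in law to $\mathcal N(0,s^2)$. For the Poisson design this is Lindeberg's theorem.

For the rejective design, discard the units with $\pi_i=1$ and reduce $n$ accordingly. The design is the law of independent Bernoulli$(\omega_i)$ variables given that their sum $n_s$ equals $n$, for suitable $\omega_i$ with $\sum_i\omega_i=n$ (Chen et al., 1994). Put $d'=\sum_i\omega_i(1-\omega_i)$. The integer mean $n$ is the mode of $n_s$ (Darroch, 1964), so Chebyshev's inequality gives $\Pr(n_s=n)\ge C^{-1}(1+\sqrt{d'})^{-1}$. Therefore
$$d\le E_{P_R}\sum_i(D_i-\omega_i)^2\le Cd'(1+\sqrt{d'}),$$
and $d'\to\infty$. By Hájek (1964, Section 5), $\pi_i/\omega_i$ and $(1-\pi_i)/(1-\omega_i)$ then tend to 1 uniformly in $i$.

Put $\beta_i=b_i/(\pi_i\sqrt V)$, so that $\max_i|\beta_i|\to0$. Along a subsequence,

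$$
\sum_i\beta_i^2\omega_i(1-\omega_i)\to A_1,\qquad \frac1{\sqrt{d'}}\sum_i\beta_i\omega_i(1-\omega_i)\to A_2,\qquad A_1-A_2^2=s^2 .
$$

Under the independent law define

$$
\chi(x,w)=E\exp\Big\{\mathrm i\sum_j\big(x\beta_j+w/\sqrt{d'}\big)(D_j-\omega_j)\Big\}.
$$

By Fourier inversion, the characteristic function of $\sum_j\beta_j(D_j-\omega_j)$ under $P_R$ is $\int\chi(x,w)\,dw\big/\int\chi(0,w)\,dw$. Both integrals are over one period centred at 0.

Lindeberg's theorem gives $\chi(x,w)\to\exp\{-(A_1x^2+2A_2xw+w^2)/2\}$. Moreover,

$$
|1-\omega+\omega e^{\mathrm i\theta}|\le e^{-2\omega(1-\omega)\sin^2(\theta/2)},\qquad \sin^2(\theta_1+\theta_2)\ge\tfrac12\sin^2\theta_1-\theta_2^2 .
$$

These give $|\chi(x,w)|\le C_xe^{-w^2/10}$ on the range of integration. By dominated convergence the ratio tends to $e^{-s^2x^2/2}$.

Finally, $\sum_i b_i\xi_i=\sum_i\beta_i(D_i-\pi_i)$ differs from this sum by a constant. It has mean zero and, by F3, bounded variance. Uniform integrability forces the constant to tend to 0. This proves the claim.

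*Step 3: the maximum.* Fix $\delta\in(0,1)$. For large $N$, cut $1,\dots,N$ into at most $5/\delta$ consecutive blocks, on each of which $\sum(v_i/V+1/N)\le\delta$. Restrict the maxima in $M(\xi)$ and $M(\eta)$ to the ends of the blocks. Along subsequences on which the number of blocks and the covariances converge, Step 2 and the Cramér–Wold device show that the restricted maxima have the same limit law.

By F3 and F4, the largest partial sum within one block has fourth moment at most $C(\delta^2+\epsilon_N^2\delta)$, for both $\xi$ and $\eta$. The largest over all blocks thus has fourth moment at most $5C(\delta+\epsilon_N^2)$. Within a block, $(k/N)\sum_i x_i$ varies by at most $\delta|\sum_i x_i|$, and both $\sum_i\xi_i$ and $\sum_i\eta_i$ are bounded in probability. Let $N\to\infty$ and then $\delta\to0$. The denominator in (9) tends to 1 in probability, and the lemma follows. ∎

**Lemma 2.** *With $G_N$ as in (3),*

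$$
\sqrt\kappa\,\max_k|B(u_k)|\;\le_{st}\;\sqrt\kappa\,G_N\;\le_{st}\;M(\eta)\;\le_{st}\;G_N .
$$

**Proof.** The vector $\eta^0_i=W(u_i)-W(u_{i-1})$, with $u_0=0$, has covariance form $Q_0$, and $M(\eta^0)=G_N$. The first inequality follows from F1. The coefficient vectors in $M$ sum to zero, so the other two follow from F1 once we show that
$$\kappa Q_0(b)\le Q(b)\le Q_0(b)\qquad\text{whenever }\sum_i b_i=0.$$

Only the left inequality needs proof, and only for fixed size designs with all $\pi_i<1$. Put $O=\sum_i1/v_i$ and $e=n/O$. By Cauchy–Schwarz,

$$
\Big\{\sum_i(1-\pi_i)b_i\Big\}^2=\Big\{\sum_i(1-\pi_i-e)b_i\Big\}^2\le VQ_0(b)\sum_i\frac{(1-\pi_i-e)^2}{v_i}.
$$

The last sum equals $d-2en+e^2O=d(1-\kappa)$. ∎

We use these lemmas in the following way. To prove a statement uniformly over populations, it suffices to treat an arbitrary sequence of populations. Since $G_N\le2\|W\|$, we may pass to a subsequence along which $T_N$ and $M(\eta)$ have a common limit law and all bounded parameters converge. Stochastic inequalities pass to weak limits. Breaking ties can only increase $T_N$, so upper bounds proved for distinct values hold for all populations.

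**Proof of Proposition 1.** Since $\max_i v_i/V\to0$, we have $\max_k|B(u_k)|\to\|B\|$. Part (i) follows from Lemmas 1 and 2.

For (ii), put $d_0=n(1-f)$ and

$$
s_1=\frac1{d_0}\sum_i\frac{(\pi_i-f)^2}{\pi_i},\qquad s_2=\frac1{d_0}\sum_i(\pi_i-f)^2 .
$$

Expanding the squares gives $1+s_1=V/V_0$ and $1-s_2=d/d_0$. The first identity settles the comparison of $\kappa V$ and $V_0$ for the Poisson design. For a fixed size design put also

$$
s_3=\frac1{d_0}\sum_i\frac{(\pi_i-f)^2}{1-\pi_i},\qquad\text{so that}\qquad 1+s_3=\frac{(1-f)^2}{d_0}\sum_i\frac{\pi_i}{1-\pi_i}.
$$

The condition $\pi_i\le(\sqrt5-1)/2$ is equivalent to $\pi_i/(1-\pi_i)\le1/\pi_i$. It therefore gives $s_3-s_2\le s_1$, and

$$
\frac1\kappa=(1-s_2)(1+s_3)\le1+s_1-s_2s_3\le\frac V{V_0}.
$$

The last inequality is strict unless all the $\pi_i$ are equal.

Hence $\sqrt{n/(1-f)}\,\Delta_N=\sqrt{V/V_0}\,T_N\ge T_N/\sqrt\kappa$. By (1), $\kappa$ is bounded away from 0, so (2) follows from (i).

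Simple random sampling is rejective, and satisfies H2–H3 when $n(1-f)\to\infty$. It has $\kappa=1$ and $u_k=k/N$. The two lemmas then give the limit $K$. ∎

**Verification of Example 1.** Here $V=2m$, $d=1.06m$ and $V_0/m\to1.4$. The weights are bounded, so H2–H3 hold.

For $k\ge N-10m$ put $s=\sum_{i>k}v_i/m\in[0,2]$. Since $k/N\to1$, the variance of the $k$th linear form in $M(\eta)$, multiplied by $V/m$, is

$$
s-\frac{\min(0.9s,\;0.4+0.5s)^2}{1.06}+o(1),
$$

uniformly in $k$. The maximum over $s$ is $1.06/3.24<0.328$. For smaller $k$ the same quantity is at most $2-1.4^2/1.06<0.151$.

So, for large $N$, every linear form in $\sqrt{V/V_0}\,M(\eta)$ has variance at most $0.235$. By Lemma 2 this maximum has mean at most some constant $C$. The Gaussian concentration inequality (Borell, 1975) bounds its tail at $\lambda>C$ by $\exp\{-(\lambda-C)^2/0.47\}$. For large $\lambda$ this is less than $1-K(\lambda)\sim2e^{-2\lambda^2}$. Lemma 1 completes the argument. ∎

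For the next lemma fix $\lambda>0$. Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Let $h_t(x,y)$ be the transition density of Brownian motion killed on leaving $(-\lambda,\lambda)$, set to 0 if $x$ or $y$ lies outside that interval. Inside the interval, the method of images gives

$$
h_t(x,y)=\sum_{j\in\mathbb Z}\big\{\varphi_t(y-x+4j\lambda)-\varphi_t(y+x+(4j+2)\lambda)\big\}. \tag{10}
$$

Let $\mathcal C$ be the set of bounded measurable $\psi\ge0$ on $(-\lambda,\lambda)$ such that $\psi(w)\ge\psi(-w)$ for all $w\in(0,\lambda)$.

**Lemma 3.** *Let $t>0$ and $0\le a<\lambda$.*

*(i) The functions $w\mapsto h_t(0,w-a)$ and $w\mapsto h_t(a,w)$ belong to $\mathcal C$. If $\psi\in\mathcal C$, so does $x\mapsto\int h_t(x,y)\psi(y)\,dy$.*

*(ii) For every $\psi\in\mathcal C$,*

$$
\int_{-\lambda}^{\lambda}h_t(0,w-a)\,\psi(w)\,dw\;\ge\;\int_{-\lambda}^{\lambda}h_t(a,w)\,\psi(w)\,dw .
$$

**Proof.** The ratio $h_t(x,y)/\varphi_t(y-x)$ is the probability that a bridge from $x$ to $y$ stays in the strip. By F2, $h_t$ is therefore log-concave on $\mathbb R^2$. Also $h_t(x,y)=h_t(y,x)=h_t(-x,-y)$. An even log-concave function is nonincreasing on $[0,\infty)$, so:

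- (a) $h_t(0,z)$ is nonincreasing in $|z|$;
- (b) for fixed $y-x$, $h_t(x,y)$ is nonincreasing in $|x+y|$.

The first claim of (i) follows from (a). For $x,y\in[0,\lambda)$, the difference $h_t(x,y)-h_t(x,-y)$ is the density of the motion killed on leaving $(0,\lambda)$, and so is nonnegative. This gives the second claim. It also gives the third, since the values of the integral at $x$ and $-x$ differ by

$$
\int_0^\lambda\{h_t(x,y)-h_t(x,-y)\}\{\psi(y)-\psi(-y)\}\,dy .
$$

For (ii), put $\delta(w)=h_t(0,w-a)-h_t(a,w)$ and let $0<w<\lambda$. The pairs $(0,w-a)$ and $(a,w)$ have the same difference, and $|w-a|\le w+a$. Hence $\delta(w)\ge0$ by (b).

Next let $\vartheta(z)=\sum_j(-1)^j\varphi_t(z+2j\lambda)$. By (10), $\vartheta(z)=h_t(0,z)$ for $|z|<\lambda$. Since $\vartheta(z+2\lambda)=-\vartheta(z)$, we have $\vartheta(z)\le0=h_t(0,z)$ for $\lambda\le|z|\le2\lambda$. Using (10) again,

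$$
h_t(a,w)+h_t(a,-w)=\vartheta(w-a)+\vartheta(w+a)\le h_t(0,w-a)+h_t(0,-w-a).
$$

Thus $\delta(w)+\delta(-w)\ge0$. Consequently

$$
\int_{-\lambda}^\lambda\delta\psi=\int_0^\lambda\Big[\delta(w)\{\psi(w)-\psi(-w)\}+\{\delta(w)+\delta(-w)\}\psi(-w)\Big]dw\ge0. \qquad∎
$$

**Proof of Proposition 2.** We may assume $p,q<\lambda$, since otherwise the right side of (4) is 0. That side then equals $h_1(q,p)/\varphi_1(p-q)$, which is symmetric in $p$ and $q$.

The vector $g$ is a convex combination of the vectors

$$
g^{ij}_k=(p-q)u_k+q\,I(k\ge i)-p\,I(k\ge j),
$$

with weights $(a_i^+/q)(a_j^-/p)$. If $q$ or $p$ is 0, the corresponding factor is replaced by any probability vector. By F2 it is enough to prove (4) for each $g^{ij}$. If $j<i$, changing the signs of $B$ and $g^{ij}$ interchanges the roles of $(q,i)$ and $(p,j)$. We may therefore assume $i\le j$.

Put $s=u_i$, $t=u_j$ and $X(u)=B(u)+(p-q)u$. The event on the left of (4) contains the event

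$$
E(s,t)=\Big\{\sup_{[0,s]}|X|\le\lambda,\quad \sup_{[s,t]}|X+q|\le\lambda,\quad \sup_{[t,1]}|X+q-p|\le\lambda\Big\}.
$$

The three suprema are continuous in $(s,t)$, so $\Pr(E(s,t))$ is upper semicontinuous. It thus suffices to bound it from below for $0<s<t<1$.

The process $X$ is a Brownian bridge from 0 to $p-q$. By the Markov property,

$$
\varphi_1(p-q)\Pr(E(s,t))=\int_{-\lambda}^\lambda\int_{-\lambda}^\lambda h_s(0,x-q)\,h_{t-s}(x,y)\,h_{1-t}(0,y-p)\,dy\,dx. \tag{11}
$$

By Lemma 3(i), the function $x\mapsto\int h_{t-s}(x,y)h_{1-t}(0,y-p)\,dy$ belongs to $\mathcal C$. By Lemma 3(ii), replacing $h_s(0,x-q)$ with $h_s(q,x)$ does not increase (11). The Chapman–Kolmogorov equation then shows that (11) is at least

$$
\int_{-\lambda}^\lambda h_t(q,y)\,h_{1-t}(0,y-p)\,dy .
$$

Since $h_t(q,\cdot)\in\mathcal C$, a second application of Lemma 3(ii) bounds this from below by
$$\int_{-\lambda}^{\lambda} h_t(q,y)\,h_{1-t}(p,y)\,dy=h_1(q,p).\qquad∎$$

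Conditioning on $Z$ gives

$$
\Pr(R(q,p)\le\lambda)=\int_{\mathbb R}\frac{h_1(qz,pz)}{\varphi_1((p-q)z)}\,\varphi_1(z)\,dz, \tag{12}
$$

which is continuous in $(q,p,\lambda)$ by dominated convergence.

**Proof of Proposition 3.** Take $a_i=(1-\alpha)v_i/V-1/N$. Then $\sum_i a_i^+=q(\alpha)$, $\sum_i a_i^-=p(\alpha)$ and $g_k=u_k-k/N$. Given $Z=z$, apply Proposition 2 to the numbers $|z|a_i$, using the symmetry of $B$ when $z<0$. Integrating over $z$ gives
$$G_N\le_{st}R(q(\alpha),p(\alpha))$$
for every ordering of the units. Lemmas 1 and 2 and the continuity of (12) complete the proof. ∎

**Proof of Corollary 1.** For $\alpha=1-c$ and for $\alpha=1$ we have $q(\alpha)=0$ and $p(\alpha)=\alpha$. Since $B(u)+\alpha uZ=W(u)-(1-\alpha)uW(1)$, Proposition 3 gives (5) and (6).

For attainment, fix $b\in(0,1)$ and take distinct $y_i$. Give inclusion probability $a=a_N$ to the $m$ units with the smallest values. Give the others a common probability $b+o(1)$, adjusted so that $n$ is an integer. Choose $m$ and $a$ so that
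$$m/N\to c_0,\qquad ma\to\infty,\qquad aN/m\to0.$$
For instance, take $m=\lceil c_0N+N^{3/4}\rceil$ and $a=N^{-1/2}$.

Then $V\sim m/a$, H2–H3 hold, and $c\to c_0$. The first group has total weight $ma/n\to0$ in the averages defining $\kappa$, so $\kappa\to1$. Uniformly in $k$, $u_k=\min(k/m,1)+o(1)$.

The indices $k\le m$ in $G_N$ give $\sup_u|W(u)-c_0uW(1)|$ in the limit. The other indices give at most $(1-c_0)|W(1)|$, which is the value at $u=1$. Lemmas 1 and 2 finish the proof. ∎

**Proof of Corollary 2.** For distinct values,
$$(N/\sqrt V)\,\|\widehat F_{HT}-F_N\|=\max_k\Big|\sum_{i\le k}\xi_i\Big|.$$
The proof of Lemma 1, without the term $(k/N)\sum_i\xi_i$, shows that this converges in law to $\|W\|$. Now use (6). ∎

**Lemma 4.** *Let $p,q\ge0$ and $|p-q|<1$, and put $\tau^2=\dfrac{1+4pq}{4\{1-(p-q)^2\}}$. Then, for every $\lambda>0$,*
$$\Pr(R(q,p)>\lambda)\le2e^{-\lambda^2/(2\tau^2)}.$$

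**Proof.** By symmetry it suffices to show that the probability $P_+$ of crossing the upper barrier is at most $e^{-\lambda^2/(2\tau^2)}$. For $p=q=0$ we have $P_+=e^{-2\lambda^2}$. Otherwise, by time reversal, assume $p\ge q$ and $p>0$.

Given $Z=z<\lambda/p$, the crossing probability is $\exp\{-2(\lambda-qz)(\lambda-pz)\}$. For larger $z$ it is 1. Put $r=\sqrt{1+4pq}\ge1$ and $z_0=2\lambda(p+q)/r^2$. Then

$$
\frac{z^2}2+2(\lambda-qz)(\lambda-pz)=\frac{\lambda^2}{2\tau^2}+\frac{r^2(z-z_0)^2}2. \tag{13}
$$

With $x=r(\lambda/p-z_0)$, integration gives

$$
P_+=r^{-1}e^{-\lambda^2/(2\tau^2)}\Phi(x)+\overline\Phi(\lambda/p).
$$

At $z=\lambda/p$, identity (13) reads $(\lambda/p)^2=\lambda^2/\tau^2+x^2$. In particular $x\le\lambda/p$. The function $e^{z^2/2}\overline\Phi(z)$ is decreasing on $\mathbb R$, so
$$\overline\Phi(\lambda/p)\le e^{-\lambda^2/(2\tau^2)}\overline\Phi(x).$$
Adding the two terms proves the bound. ∎

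**Proof of Proposition 4.** For the upper bound, by Proposition 3 and Lemma 4 it suffices to find $\alpha\in(-1,1)$ for which $q(\alpha)$ and $p(\alpha)$ give $\tau^2=\sigma^2$. For equal probabilities take $\alpha=0$.

Otherwise $\Lambda(t)>t$ on $(0,1)$. Consider the convex set

$$
\mathcal Z=\Big\{\Big(\sum_i\frac{w_iv_i}V,\ \sum_i\frac{w_i}N\Big):w\in[0,1]^N\Big\}=\{(u,t):0\le t\le1,\ 1-\Lambda(1-t)\le u\le\Lambda(t)\}
$$

and the function

$$
\rho(u,t)=(1-t)^2u+t^2(1-u)=\tfrac14-(u-\tfrac12)^2+(u-t)^2 .
$$

This function is affine in $u$ and invariant under $(u,t)\mapsto(1-u,1-t)$. Its maximum over $\mathcal Z$ is therefore $\sigma^2$, and is attained at a point $(u_*,t_*)$ with $u_*=\Lambda(t_*)$. Evaluating $\rho$ where $\Lambda(t)=1/2$ shows that $\sigma^2>1/4$. Thus $g_*=u_*-t_*>|u_*-\tfrac12|$, and

$$
\alpha=\frac{u_*-1/2}{g_*}\in(-1,1),\qquad \sigma^2=\tfrac14+g_*^2(1-\alpha^2).
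$$

The gradient of $\rho$ at $(u_*,t_*)$ is $2g_*(1-\alpha,-1)$. Since $\mathcal Z$ is convex, this point also maximizes $(1-\alpha)u-t$ over $\mathcal Z$. By the first description of $\mathcal Z$, that maximum is $q(\alpha)$. Hence $q=g_*-\alpha u_*$ and $p+q=2g_*(1-\alpha^2)$. It follows that

$$
\tau^2=\frac{1-\alpha^2+(p+q)^2}{4(1-\alpha^2)}=\tfrac14+g_*^2(1-\alpha^2)=\sigma^2 .
$$

For the lower bound, let the $\pi_i$ be nondecreasing in the order of the $y_i$. Then $u_k=\Lambda(k/N)$. Take $k=\lceil Nt_*\rceil$, where $t_*$ attains the maximum in (7). Because $\max_i v_i/V\to0$, the $k$th term of $G_N$ is the absolute value of a centred normal variable with variance $\rho(u_k,k/N)=\sigma^2+o(1)$. Lemmas 1 and 2 give the left side of (8). ∎
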